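# A Random Spanning Forest Approach to Bayesian Inverse RL and Its Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational complexity of Bayesian inverse reinforcement learning (IRL), which asks for samples from the posterior over rewards given the choices of a Boltzmann expert. To our knowledge, the only polynomial-time guarantee for this model requires all rewards to be $O(1/S)$, where $S$ is the number of states. We determine how much data makes sampling tractable at a constant reward scale. For state-action rewards with an independent log-concave prior, $\widetilde O(S^2)$ observations per state suffice for a polynomial-time sampler. The exponent is optimal: with $S^{2-\kappa}$ observations per state, sampling is NP-hard for every $\kappa>0$, even when the actions are drawn from the model. For state-only rewards, sampling remains NP-hard with any polynomial number of observations. The key observation is that the Jacobian of the Bellman equation is a weighted count of spanning forests. Under a flat prior, this gives a closed-form posterior and an exact sampler based on loop-erased random walks.

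## 1 Introduction

Demonstrations rarely determine an expert's reward. Applications such as active learning and risk-aware planning therefore need a distribution over rewards (Brown and Niekum, 2018). Bayesian IRL supplies one by combining a prior with a softmax model of the expert's choices (Ramachandran and Amir, 2007). The same approach is used for dynamic discrete choice (DDC) models in econometrics (Imai et al., 2009; Norets, 2009).

The obstacle is computation. The likelihood depends on the reward through a nonlinear fixed-point equation, and the posterior need not be log-concave. Ramachandran and Amir gave a rapid-mixing bound for their PolicyWalk sampler under a uniform prior on rewards of size $O(1/S)$. At a fixed temperature and discount factor, every such expert is nearly uniformly random. Later samplers are faster in practice, but we know of no mixing-time bound for them and no hardness result for the tabular problem. This leaves a basic question open:

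> *When can the Bayesian IRL posterior be sampled in polynomial time?*

**Our contributions.** We answer this question for finite MDPs with known transitions, in terms of the smallest number $n_{\min}$ of observations at any state.

- **Exact sampling under a flat prior.** If each state-action pair is observed at least once, the posterior is a product of Dirichlet laws tilted by a determinant. It can be sampled exactly with at most $S/(1-\beta)$ expected random-walk steps and one linear solve (Theorem 2 and Lemma 3).
- **Polynomial-time sampling under log-concave priors.** Our algorithm, ARBOR, samples the posterior once $n_{\min}=\widetilde\Omega(S^2)$, with the other parameters fixed. It allows tied optimal actions and actions that are never observed (Theorem 5).
- **Matching hardness.** Sampling is NP-hard at $n_{\min}=S^{2-\kappa}$. For state-only rewards, which is the original setting of Ramachandran and Amir, no polynomial value of $n_{\min}$ suffices (Theorem 6).

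We also show that if the expert is soft-optimal and the data form a trajectory, then logarithmically many visits per state make the likelihood globally log-concave (Theorem 8).

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 derives the forest representation, Section 5 gives the algorithms, and Section 6 states their guarantees and limits. All proofs are in the appendix.

## 2 Related works

Table 1 compares our results with existing methods.

| Method | Rewards | Prior | Condition | Guarantee |
|---|---|---|---|---|
| PolicyWalk (Ramachandran and Amir, 2007) | state-only | uniform | rewards $O(1/S)$ | polynomial mixing |
| AVRIL (Chan and van der Schaar, 2021) | general | general | none | variational approximation |
| ValueWalk (Bajgar et al., 2024) | general | general | none | correct stationary law |
| **Theorem 2, Lemma 3** | state-action | flat | each pair observed | exact, polynomial time |
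| **Theorem 5** | state-action | independent log-concave | $n_{\min}=\widetilde\Omega(S^2)$ | polynomial time |
| **Theorem 6(a)** | state-action | uniform | $n_{\min}\ge S^{2-\kappa}$ | NP-hard |
| **Theorem 6(b)** | state-only | uniform | $n_{\min}\ge S^{c}$ | NP-hard |

*Table 1: Guarantees for Bayesian IRL with a Boltzmann expert.*

### 2.1 Bayesian IRL and DDC literature

The closest method is ValueWalk. It changes variables from rewards to $Q$-values, records the Jacobian determinant, and runs Hamiltonian Monte Carlo. We use the same change of variables and show how to sample the determinant factor exactly.

We also split $Q$ into within-state differences, which the likelihood sees, and state-wise levels, which the Bellman equation fixes. This split goes back to Hotz and Miller (1993) and Magnac and Thesmar (2002). Kang et al. (2025) combine it with the invertibility of the Bellman Jacobian to analyze point estimation.

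Placing the prior on values or choice probabilities avoids the determinant but changes the model (Singh et al., 2013; Norets and Tang, 2014). Lazzati and Metelli (2025) give closed forms for centroids of feasible reward sets, which is a different task from sampling.

### 2.2 Sampling literature

Our exact sampler builds on Wilson (1996). Guo et al. (2019) develop the view of his algorithm as a way to condition a product measure on having no cycles. The multilinearity of $\det(I-\beta P^\pi)$ in the policy also appears in the theory of stochastic games (Attia and Oliu-Barton, 2019).

Nickl and Wang (2024) obtain polynomial-time sampling in smooth nonlinear inverse problems through a log-concave surrogate. Our surrogate has an additional forest component, because tied actions create nonsmoothness that persists at every sample size.

## 3 Problem set-up and backgrounds

### 3.1 Setup: Bayesian IRL

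Consider an MDP with $S$ states, $A\ge2$ actions, a known kernel $P$, and discount factor $\beta\in(0,1)$. Put $d=SA$ and $H=1/(1-\beta)$. All norms are supremum norms. A reward $r\in\mathbb R^d$ determines values through

$$Q_r(s,a)=r(s,a)+\beta\sum_{s'}P(s'\mid s,a)V_r(s'),\qquad V_r(s)=\mathcal M(Q_r(s,\cdot)).$$

The expert plays $\pi_s=\operatorname{softmax}Q_r(s,\cdot)$, with the temperature absorbed into the scale of $r$. The *Boltzmann* expert has $\mathcal M=\max$ and is our default. The *soft-optimal* expert of maximum-entropy IRL and DDC has $\mathcal M(q)=\log\sum_ae^{q(a)}$. A reward is *state-only* if $r(s,a)$ does not depend on $a$.

The data are $N$ state-action pairs with counts $n(s,a)$. Let $n(s)=\sum_an(s,a)$, $n_{\min}=\min_sn(s)$, and $\hat\pi_s(a)=n(s,a)/n(s)$. Up to a constant factor, the likelihood is

$$\mathcal L(Q)=\exp\Big(-\sum_sn(s)\,\mathrm{KL}\big(\hat\pi_s\,\|\operatorname{softmax}Q(s,\cdot)\big)\Big)\le1.$$

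The function $\log\mathcal L$ is concave and $2N$-Lipschitz in $Q$.

**Definition 1 (The sampling problem).** Given $P$, $\beta$, the counts, a prior density $p_0$, and $\varepsilon\in(0,1)$, output a reward whose law is within total variation distance $\varepsilon$ of the posterior $\Pi(dr)\propto p_0(r)\mathcal L(Q_r)\,dr$.

Our upper bounds count real arithmetic operations and draws from standard one-dimensional distributions. Our lower bounds concern randomized Turing machines, which need only output the ranking of the sampled reward entries.

### 3.2 Results used from earlier work

**Fact 1 (Matrix-tree theorem; Wilson, 1996).** Let $p$ be a Markov kernel on the states and a root $\dagger$ that is reachable from every state. A *tree* is a cycle-free map $s\mapsto\operatorname{next}(s)$ from the states to the states and $\dagger$. Its weight is $\prod_sp(s,\operatorname{next}(s))$. The total weight of all trees is $\det(I-p')$, where $p'$ is $p$ with the root removed. Wilson's loop-erasure procedure returns a tree with probability proportional to its weight.

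Deleting $\dagger$ turns such a tree into a spanning forest of the states.

**Fact 2 (Prékopa–Leindler; Prékopa, 1973).** Let $t\in(0,1)$, and let nonnegative measurable functions satisfy $h((1-t)y+ty')\ge f(y)^{1-t}f_0(y')^t$ for all $y,y'$. Then $\int h\ge(\int f)^{1-t}(\int f_0)^t$. In particular, marginals of log-concave functions are log-concave.

**Fact 3 (Log-concave sampling; Grötschel et al., 1988; Lovász and Vempala, 2006).** Let $f$ be log-concave on $\mathbb R^m$, with value and subgradient oracles for $-\log f$ and a separation oracle for its support. Suppose the support lies in a given ball of radius $R_1$, and $f\ge e^{-b}\sup f$ on some ball of radius $R_0$. Ellipsoidal rounding followed by hit-and-run samples $f/\int f$ within total variation distance $\varepsilon$ in time $\operatorname{poly}(m,b,\log(R_1/R_0),\log(1/\varepsilon))$.

## 4 Forest representation of the posterior

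Let $\Psi(Q)=Q-\beta P\mathcal M(Q)$ be the map from $Q$-values to rewards. For a probability vector $x$ on actions, define $g(x)$ as follows.

- For the Boltzmann expert, $g(x)$ is the point mass at the largest coordinate of $x$.
- For the soft-optimal expert, $g(x)=x$.

For $x=(x_s)_s$, write $P^{g(x)}$ for the state transition matrix of the policy $(g(x_s))_s$.

**Lemma 1 (Change of variables).** The map $\Psi$ is a bijection with inverse $r\mapsto Q_r$, and

$$H^{-1}\|Q-Q'\|\le\|\Psi(Q)-\Psi(Q')\|\le2\|Q-Q'\|.$$

In the coordinates $V=\mathcal M(Q)$ and $\pi=\operatorname{softmax}Q$,

$$dr=\det(I-\beta P^{g(\pi)})\,dQ=\det(I-\beta P^{g(\pi)})\,dV\prod_s\frac{d\pi_s}{\prod_a\pi_s(a)}.$$

**Definition 2 (Forest law).** For each $s$, let $F_s$ be a nonempty set of actions with positive counts. Let $\mathrm{Dir}_s$ be the Dirichlet law with parameters $(n(s,a))_{a\in F_s}$, and put $\bar g_s=\mathbb E_{\mathrm{Dir}_s}[g(x_s)]$. The *forest law* is

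$$\mu(dx)=\frac{\det(I-\beta P^{g(x)})}{\det(I-\beta P^{\bar g})}\prod_s\mathrm{Dir}_s(dx_s).$$

This is a probability measure, because the determinant is positive and linear in each of its independent rows.

Potential shaping leaves the likelihood unchanged, so a flat prior requires a normalization. Following the DDC convention, fix an anchor action $a_s$ at each state. Let $P^{\rm anc}$ be the transition matrix of the anchor policy.

**Theorem 2 (Posterior under a flat prior).** Take either expert, and let the prior be Lebesgue measure on $\{r:r(s,a_s)=0\text{ for all }s\}$. Suppose every $n(s,a)\ge1$. Then the posterior law of $\pi$ is the forest law with each $F_s$ equal to the full action set. The marginal likelihood is

$$\int\prod_{s,a}\pi_s(a)^{n(s,a)}\,dr=\frac{\det(I-\beta P^{\bar g})}{\det(I-\beta P^{\rm anc})}\prod_s\frac{\prod_a(n(s,a)-1)!}{(n(s)-1)!}.$$

With $\alpha(s,a)=\log\pi_s(a)-\mathcal M(\log\pi_s)$, the reward is recovered by

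$$V=-(I-\beta P^{\rm anc})^{-1}\big(\alpha(s,a_s)\big)_s,\qquad r=\alpha+V-\beta PV.\tag{1}$$

**Remark.** More data need not make the determinant negligible. Consider a state whose two actions are to stay and to leave for an absorbing state, observed equally often. For a Boltzmann expert, staying is optimal with posterior probability $(1-\beta)/(2-\beta)$ at every sample size. Omitting the determinant would give $1/2$.

## 5 ARBOR: Algorithm for Bayesian IRL

### 5.1 Sampling the forest law

Algorithm 1 runs Wilson's procedure, redraws the local policy at every visit to a state, and keeps the last draw.

> **Algorithm 1: Forest sampler**
>
> 1. Set $\mathcal T\leftarrow\{\dagger\}$.
> 2. For each state $s_0$, set $s\leftarrow s_0$. While $s\notin\mathcal T$:
>    - Draw $x_s\sim\mathrm{Dir}_s$, overwriting any earlier value, and draw $a\sim g(x_s)$.
>    - With probability $1-\beta$, set $\operatorname{next}(s)\leftarrow\dagger$. Otherwise draw $\operatorname{next}(s)\sim P(\cdot\mid s,a)$.
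>    - Set $s\leftarrow\operatorname{next}(s)$.
>
>    Then add the path $s_0,\operatorname{next}(s_0),\operatorname{next}(\operatorname{next}(s_0)),\ldots$ to $\mathcal T$.
> 3. Return $x=(x_s)_s$.

**Lemma 3 (Exactness).** Algorithm 1 returns an exact sample from $\mu$ after at most $SH$ inner iterations in expectation. Under $\mu$, each $x_s$ has density at most $H$ with respect to $\mathrm{Dir}_s$.

Algorithm 1 followed by (1) is therefore an exact posterior sampler for the flat prior.

### 5.2 Proper priors

From here until Section 6.3, the expert is Boltzmann. A proper prior couples all the coordinates. We separate the comparisons among frequently chosen actions from the remaining coordinates. Set

$$F_s=\{a:n(s,a)\ge n(s)/(2A)\},\qquad \hat x_s(a)=\frac{n(s,a)}{\sum_{b\in F_s}n(s,b)}\quad(a\in F_s).$$

Write $Q=Q(x,y)$, where $x_s$ is the softmax of $Q(s,\cdot)$ restricted to $F_s$. The vector $y$ lists the levels $u(s)=\log\sum_{a\in F_s}e^{Q(s,a)}$ and the entries $Q(s,a)$ with $a\notin F_s$. Thus $Q(s,a)=u(s)+\log x_s(a)$ on $F_s$.

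Let $\Psi_F$ be $\Psi$ with each maximum restricted to $F_s$. Define

$$w(y)=\Psi_F(Q(\hat x,y)),\qquad \ell(y)=\mathcal L(Q(\hat x,y)),\qquad \tau(x)=\max_{s,\,a\in F_s}\Big|\log\frac{x_s(a)}{\hat x_s(a)}\Big|.$$

The restricted maximum equals $u(s)+\log\max_ax_s(a)$. Hence $w$ is affine, and

$$\Psi_F(Q(x,y))=w(y)+z(x),\qquad\|z(x)\|\le2\tau(x),\tag{2}$$

for a function $z$ of $x$ alone. Let $\mathcal G$ be the set of $(x,y)$ such that every maximizer of $Q(s,\cdot)$ lies in $F_s$, for all $s$. On $\mathcal G$, the expression in (2) is the true reward $\Psi(Q)$.

For a radius $\delta>0$, define

$$\bar p(v)=\sup_{\|e\|\le\delta}p_0(v+e),\qquad f(y)=\bar p(w(y))\,\ell(y).$$

If $p_0$ is log-concave, then so are $\bar p$ and $f$. For a product prior, $\bar p$ is evaluated by moving each coordinate at most $\delta$ toward its mode.

> **Algorithm 2: Acyclic Resampling for Bayesian inference Of Rewards (ARBOR)**
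>
> Repeat at most $J=\lceil4\log(4/\varepsilon)\rceil$ times:
>
> 1. Draw $x\sim\mu$ by Algorithm 1, using the sets $F_s$ above.
> 2. Independently draw $y$ from $f/\int f$, within total variation distance $\varepsilon/(4J)$.
> 3. If $\tau(x)\le\delta/2$ and $(x,y)\in\mathcal G$, return $r=w(y)+z(x)$ with probability $p_0(r)/\bar p(w(y))$.
>
> If no proposal is accepted, return $0$.

## 6 Theoretical guarantees for ARBOR

### 6.1 Polynomial-time sampling

We require that some reward in the interior of the prior's support fits the data. The algorithm does not need to know this reward.

**Assumption 1 (Interior fit).** The prior is a product of one-dimensional log-concave densities with known modes and supports, and with evaluable log-densities and subgradients. There are known $B,K\ge1$ and $\rho\in(0,1]$, and a reward $r^\circ$, such that:

1. $p_0$ is supported in $[-B,B]^d$, and $p_0\le e^K$.
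2. $p_0(r)\ge e^{-K}$ whenever $\|r-r^\circ\|\le\rho$.
3. $\mathcal L(Q_{r^\circ})\ge e^{-K}$.

**Lemma 4 (Data from the model satisfy Assumption 1).** Suppose the $N$ actions are drawn from the expert with reward $r^\circ$, at states chosen in any adaptive manner. With probability at least $1-\eta$, we have $\mathcal L(Q_{r^\circ})\ge\eta(N+1)^{-d}$. On this event, if $p_0$ is uniform on $[-B,B]^d$ and $\|r^\circ\|\le B-\rho$, Assumption 1 holds with $K=d\log(2B(N+1))+\log(1/\eta)$.

**Theorem 5 (Guarantee for ARBOR).** Under Assumption 1, set

$$\Lambda=3K+1+d\log\frac{16HBN}{\rho},\qquad\delta=\frac{\rho}{4\Lambda}.$$

There is a universal constant $C$ such that the following holds whenever

$$n_{\min}\ge\frac{CA\Lambda^2}{\rho^2}\log\frac{2dH}{\varepsilon}.\tag{3}$$

The output of ARBOR is within total variation distance $\varepsilon$ of $\Pi$. Its expected running time is $\operatorname{poly}(d,H,\Lambda,\log(1/\varepsilon))$.

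**Remark.** Independence of the prior is used only to evaluate $\bar p$. Gaussian and Laplace priors are covered by truncation: the evidence bound (7) shows that discarding prior mass $\varepsilon e^{-\Lambda}$ changes the posterior by at most $\varepsilon$.

### 6.2 Matching hardness

**Theorem 6 (Hardness with data from the model).** Let $A=2$ and $\beta=1/2$, and let each reward parameter have an independent uniform prior on $[-1,1]$. An instance specifies a rational kernel $P$, a true reward with $\|r^\circ\|\le1/2$, and polynomially many queries at each state. The expert answers the queries independently. Consider either class of instances:

- **(a)** state-action rewards with $n_{\min}\ge S^{2-\kappa}$, for a fixed $\kappa\in(0,1)$;
- **(b)** state-only rewards with $n_{\min}\ge S^c$, for a fixed integer $c\ge1$.

Suppose a polynomial-time algorithm samples the posterior ranking of the reward entries within total variation distance $1/2$, with probability at least $1/2$ over the data, on every instance of the class. Then $\mathrm{NP}=\mathrm{RP}$.

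Taking $B=1$, $\rho=1/2$, and $\eta=\varepsilon=1/S$ in Lemma 4 and Theorem 5 gives the matching upper bound.

**Corollary 7 (Sharp exponent).** Consider state-action rewards in the setting of Theorem 6. If $n_{\min}\ge C'S^2\log^3S$, ARBOR samples within total variation distance $1/S$ in expected polynomial time, with probability at least $1-1/S$ over the data. Here $C'$ depends only on the polynomial bounding $N$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm achieves an exponent smaller than $2$.

Informally, the data resolve a tie only to accuracy $n_{\min}^{-1/2}$, and order $S$ other rewards can respond to how the tie is broken. Their combined effect is of order $S/\sqrt{n_{\min}}$.

### 6.3 Soft-optimal experts

The soft-optimal likelihood is not log-concave in general under stochastic transitions (Schlaginhaufen and Kamgarpour, 2026). A discounted form of their likelihood decomposition shows that mild coverage by a trajectory restores log-concavity.

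**Theorem 8 (Global log-concavity).** Let the data be one trajectory of length $N$ under $P$, generated by any policy. With probability at least $1-\eta$, the following implication holds: if $n_{\min}\ge2H^2\log(eS/\eta)$, then the soft-optimal log-likelihood is concave on all of $\mathbb R^d$.

In that case, the posterior is log-concave for every log-concave prior on every linear reward class, including state-only rewards.

## 7 Conclusion

For tabular state-action rewards, the coverage that guarantees efficient Bayesian IRL is $S^{2\pm o(1)}$ observations per state, unless $\mathrm{NP}=\mathrm{RP}$. A flat prior permits exact sampling with far less data. Restricting the reward to depend only on the state makes sampling hard at every polynomial level of coverage.

Our upper bounds apply to both trajectories and queries. Our lower bounds choose the queried states, so the threshold for a single Boltzmann trajectory may be lower.

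## Appendix A: Technical Proofs

### A.1 Proof of Lemma 1

The map $Q\mapsto\beta P\mathcal M(Q)$ is a $\beta$-contraction. This gives bijectivity and both norm bounds.

Off the null set of ties, $D\Psi=I_d-\beta PG$, where row $s$ of $G\in\mathbb R^{S\times d}$ contains $g(\pi_s)$ in the block of state $s$. Sylvester's identity gives

$$\det(I_d-\beta PG)=\det(I_S-\beta GP)=\det(I-\beta P^{g(\pi)}),$$

which is positive by Fact 1.

Within a state, use one entry of $Q(s,\cdot)$ and its $A-1$ differences from the other entries as coordinates. Replacing that entry by $V(s)$ is a shear, because $\mathcal M$ commutes with adding constants. The map from the differences to $A-1$ coordinates of $\pi_s$ has Jacobian determinant $\prod_a\pi_s(a)$. ∎

### A.2 Proof of Theorem 2

Every reward is uniquely $r=\bar r+\phi-\beta P\phi$, where $\bar r$ is anchored and $\phi\in\mathbb R^S$. The anchor entries of $r$ are $(I-\beta P^{\rm anc})\phi$, so $dr=\det(I-\beta P^{\rm anc})\,d\phi\,d\bar r$.

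The shaping term leaves $\pi$ unchanged and adds $\phi$ to $V$. Since $Q=V+\alpha$, the anchor constraints show that $\bar r\mapsto\pi$ is a bijection onto the fully supported policies, with inverse (1). Comparing with Lemma 1 gives

$$d\bar r=\frac{\det(I-\beta P^{g(\pi)})}{\det(I-\beta P^{\rm anc})}\prod_s\frac{d\pi_s}{\prod_a\pi_s(a)}.$$

Multiplying by $\prod_{s,a}\pi_s(a)^{n(s,a)}$ gives the forest law times the stated constant. ∎

### A.3 Proof of Lemma 3

Define $p_{x_s}(s,s')=\beta\sum_ag(x_s)(a)P(s'\mid s,a)$ and $p_{x_s}(s,\dagger)=1-\beta$. Let $p$ be the average of this kernel over $x_s\sim\mathrm{Dir}_s$. If the draws $x_s$ are hidden, Algorithm 1 is Wilson's procedure for $p$.

Condition on the entire sequence of moves. The hidden draws are then independent, and a draw that produced the move $s\to s'$ has law $p_{x_s}(s,s')\mathrm{Dir}_s(dx_s)/p(s,s')$. The retained draw at $s$ is the one that produced the final pointer $\operatorname{next}(s)$. By Fact 1, the joint law of the tree and the retained draws is therefore proportional to

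$$\prod_sp_{x_s}(s,\operatorname{next}(s))\,\mathrm{Dir}_s(dx_s).$$

Summing over trees gives $\det(I-\beta P^{g(x)})\prod_s\mathrm{Dir}_s(dx_s)$, so $x\sim\mu$.

There are at most $S$ walks, and every step ends its walk with probability at least $1-\beta$. This proves the time bound.

Finally, Cramer's rule expresses $\det(I-\beta P^{g(x)})$ as its $(s,s)$ minor divided by $(I-\beta P^{g(x)})^{-1}(s,s)$. The minor does not depend on $x_s$, and the divisor lies in $[1,H]$. The conditional density of $x_s$ given the other coordinates is thus at most $H$. ∎

### A.4 Proof of Lemma 4

The quantity $1/\mathcal L(Q_{r^\circ})$ is the likelihood ratio of $\hat\pi$ against the expert's policy. Taking $\hat\pi_s$ uniform at unvisited states, there are at most $(N+1)^d$ possible values of $\hat\pi$. Each fixed policy has a likelihood ratio of mean one. Hence $\mathbb E[1/\mathcal L(Q_{r^\circ})]\le(N+1)^d$, and Markov's inequality gives the first claim. The second follows because the uniform density is $(2B)^{-d}$. ∎

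### A.5 Proof of Theorem 5

Put $\Gamma=\Lambda+\log(16/\varepsilon)$. Since $A\le\Lambda$, condition (3) with $C$ large implies

$$n_{\min}\ge1024A^2\Gamma/\rho^2.\tag{4}$$

**Step 1: Factorization.** Write $n(s,F_s)=\sum_{a\in F_s}n(s,a)$, which is at least $n(s)/2$. The chain rule for KL divergence gives

$$\mathcal L(Q(x,y))=\ell_1(x)\ell(y),\qquad \ell_1(x)=\exp\Big(-\sum_sn(s,F_s)\,\mathrm{KL}(\hat x_s\|x_s)\Big).$$

Here $\ell$ is the normalized likelihood obtained by merging each $F_s$ into one action. Both factors are at most one. Define the finite measure

$$\nu(dx,dy)=\mu(dx)\,p_0(w(y)+z(x))\,\ell(y)\,dy.$$

The calculation in Lemma 1, applied to each block $F_s$, gives $dQ=dy\prod_s\big(dx_s/\prod_ax_s(a)\big)$. On $\mathcal G$, we have $g(\pi_s)=g(x_s)$ and $r=w(y)+z(x)$. Thus $\Pi$ and $\nu$ are proportional on $\mathcal G$.

**Step 2: High likelihood implies membership in $\mathcal G$.** We claim that

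$$\ell_1(x)\ge e^{-\Gamma}\ \Longrightarrow\ \tau(x)\le\rho/8,\tag{5}$$

$$\tau(x)\le1/4\ \text{ and }\ \ell(y)\ge e^{-\Gamma}\ \Longrightarrow\ (x,y)\in\mathcal G.\tag{6}$$

For (5), Pinsker's inequality and (4) give $\|x_s-\hat x_s\|\le\sqrt{\Gamma/n_{\min}}\le\rho/(32A)$. Since $\hat x_s(a)\ge1/(2A)$, each ratio $x_s(a)/\hat x_s(a)$ is within $\rho/16$ of one.

For (6), Pinsker's inequality puts the merged action probabilities within $1/(8A)$ of their empirical values. Every $a\notin F_s$ therefore has $\pi_s(a)<5/(8A)$. A most frequent action $b$ has

$$\pi_s(b)\ge\Big(\hat\pi_s(F_s)-\frac1{8A}\Big)\hat x_s(b)\,e^{-1/4}\ge\frac{7e^{-1/4}}{8A}>\frac5{8A}.$$

**Step 3: Volume bounds.** On the cube $\|r-r^\circ\|\le\rho/(2HN)$, we have $p_0(r)\mathcal L(Q_r)\ge e^{-2K-1}$. Therefore

$$\int p_0(r)\mathcal L(Q_r)\,dr\ge e^{-\Lambda},\qquad\text{and hence}\qquad\Pi(\mathcal L<e^{-\Gamma})\le\varepsilon/16.\tag{7}$$

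Let $(x^\circ,y^\circ)$ be the coordinates of $Q_{r^\circ}$. Assumption 1, (2), (5) and (6) give $\|w(y^\circ)-r^\circ\|\le\rho/4$. The contraction argument of Lemma 1 also applies to $\Psi_F$, so

$$H^{-1}\|y-y'\|\le\|w(y)-w(y')\|\le2\|y-y'\|.$$

Define

$$f_0(y)=e^{-K}\ell(y)\mathbf 1\{\|w(y)-r^\circ\|\le\rho/2\},\qquad Z_0=\int f_0,\qquad W=\{y:\|w(y)\|\le B+1\}.$$

On the cube $\|y-y^\circ\|\le\rho/(8N)$, we have $f_0\ge e^{-2K-1}$. The set $W$ has diameter at most $4HB$, and $y$ has dimension at most $d$. It follows that

$$e^K\operatorname{vol}(W)\le e^\Lambda Z_0.\tag{8}$$

The function $f$ is supported in $W$, which lies in $\{\|y\|\le2HB+\log(2A)\}$. Also $f_0\le f\le e^K$. Fact 3 and Lemma 3 now give the running-time claim.

**Step 4: Sensitivity to shifts.** Put

$$Z(z)=\int p_0(w(y)+z)\,\ell(y)\,dy,\qquad\bar Z=\int f.$$

By (8), $Z_0\le Z(0)\le\bar Z\le e^\Lambda Z_0$. Similarly, $Z_0\le Z(z)\le e^\Lambda Z_0$ for $\|z\|\le\rho/2$.

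Let $\|z\|\le\delta$, $\|e\|\le\delta$, and $t=1/\Lambda$. Since $w$ is affine,

$$w((1-t)y+ty')+z=(1-t)\big(w(y)+e\big)+t\Big(w(y')+\frac{z-(1-t)e}{t}\Big).$$

The last fraction has norm at most $2\delta/t=\rho/2$. Use the log-concavity of $p_0$ and $\ell$, and take the supremum over $e$. The integrand of $Z(z)$ at $(1-t)y+ty'$ is then at least $f(y)^{1-t}f_0(y')^t$. Fact 2 yields

$$Z(z)\ge\bar Z^{1-t}Z_0^t\ge e^{-1}\bar Z\qquad(\|z\|\le\delta).\tag{9}$$

By Fact 2, $\log Z$ is concave. For $0<\|z\|\le\rho/2$, put $z'=-\rho z/(2\|z\|)$. Comparing slopes along the line through $z'$, $0$ and $z$ gives

$$\frac{\log Z(z)-\log Z(0)}{\|z\|}\le\frac{\log Z(0)-\log Z(z')}{\rho/2}\le\frac1{2\delta}.$$

Consequently,

$$Z(z(x))\le\bar Ze^{\tau(x)/\delta}\qquad(\tau(x)\le\rho/8).\tag{10}$$

**Step 5: Tails of the forest law.** For $\gamma\sim\mathrm{Gamma}(m)$ and $0<v\le1$, Chernoff's bound gives $\mathbb P(|\log(\gamma/m)|\ge v)\le2e^{-mv^2/3}$. Represent each Dirichlet vector by normalized independent Gamma variables, whose shapes are at least $n_{\min}/(2A)$. Lemma 3 and a union bound give

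$$\mu(\tau\ge v)\le2dH\exp\big(-n_{\min}v^2/(24A)\big)\qquad(0<v\le2).$$

Let $\omega=n_{\min}\delta^2/(96A)$. By (3), $\omega\ge(C/1536)\log(2dH/\varepsilon)$. For $C$ large, we get $\mu(\tau>\delta/2)\le1/100$. Applying (10) on the shells $j\delta/2<\tau\le(j+1)\delta/2$ also gives

$$\nu(\delta/2<\tau\le\rho/8)\le2dH\bar Z\sum_{j\ge1}e^{(j+1)/2-\omega j^2}\le\varepsilon\bar Z/100.\tag{11}$$

**Step 6: The output law.** Let $\mathcal E=\mathcal G\cap\{\tau\le\delta/2\}$. By (6) and (8),

$$\nu(\{\tau\le\delta/2\}\setminus\mathcal G)\le e^{K-\Gamma}\operatorname{vol}(W)\le\bar Z/16.$$

Together with (9), this gives $\nu(\mathcal E)\ge(0.99e^{-1}-1/16)\bar Z\ge\bar Z/4$.

Suppose first that $y$ is sampled exactly. By (2), the acceptance ratio is at most one. Each round accepts with probability $\nu(\mathcal E)/\bar Z\ge1/4$. By Step 1, an accepted proposal has law $\Pi(\cdot\mid\mathcal E)$.

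By (5) and (6), any point outside $\mathcal E$ with $\mathcal L\ge e^{-\Gamma}$ lies in $\mathcal G\cap\{\delta/2<\tau\le\rho/8\}$. Step 1, (7) and (11) therefore give

$$\Pi(\mathcal E^c)\le\frac\varepsilon{16}+\frac{\varepsilon\bar Z/100}{\nu(\mathcal E)}\le\frac\varepsilon2.$$

All $J$ rounds fail with probability at most $\varepsilon/4$. The approximate draws of $y$ contribute at most another $\varepsilon/4$. ∎

### A.6 Proof of Theorem 6

In each part, we turn an instance of an NP-complete problem into an MDP whose expert can be simulated efficiently. On a yes-instance, we show that the ranking of a posterior sample encodes a witness with probability $1-o(1)$, with probability $1-o(1)$ over the data. The assumed sampler then finds a witness with probability at least $1/4-o(1)$. Witnesses can be checked, so $\mathrm{NP}=\mathrm{RP}$.

We may assume the instances are large. Notation is local to each part, and the actions are $0$ and $1$. At a state with $m$ observations and $D=Q(s,1)-Q(s,0)$, the log-likelihood is, up to a constant,

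$$\big(n(s,1)-m/2\big)D-m\log\cosh(D/2).\tag{12}$$

This function is $m$-Lipschitz and vanishes at $0$. On the support of the prior, $\|V\|\le2$ and $|D|\le4$.

#### Part (a): state-action rewards

We reduce from two-coloring a 3-uniform hypergraph on $p$ vertices, which is NP-complete (Lovász, 1973). Let $C_1,\ldots,C_T$ list all singletons and all hyperedges. Put $k=T^{\lceil6/\kappa\rceil}$.

**Construction.** There are three kinds of states.

- The states $o,o',v_1,\ldots,v_p$ are absorbing.
- There is one *test state* $s_j$ for each $C_j$. Action $0$ leads to $o$. Action $1$ leads to each $v_i$ with $i\in C_j$ with probability $1/3$, and to $o$ otherwise. Let $\bar P_j$ be the average of these two transition laws.
- There are $k$ *probes*. Action $1$ leads to a uniformly random test state with probability $1/8$. Action $0$ leads to a draw from $T^{-1}\sum_j\bar P_j$ with probability $1/16$. All remaining probability goes to $o'$.

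Call the states other than the probes the *core*. There are at most $3T$ of them, so $k\le S\le2k$. Query every state $m=\lceil S^{2-\kappa}\rceil$ times. Then $k\le m\le5k^{2-\kappa}$.

Let $r^\circ=0$ on the core. At a probe $c$, let $r^\circ(c,1)=-r^\circ(c,0)=\frac12\log2$. The expert chooses action $1$ with probability $1/2$ on the core and $2/3$ at the probes. By Hoeffding's inequality, with probability $1-o(1)$ every count is within $\sqrt{mT}$ of its mean. Fix such data.

**Values.** Put $\xi_i=(V(v_i)-V(o))/6$ and $e_j=2-r(s_j,0)-r(s_j,1)\ge0$. The action gap at $s_j$ satisfies

$$D_j=r(s_j,1)-r(s_j,0)+\sum_{i\in C_j}\xi_i,\qquad\Big|D_j-\sum_{i\in C_j}\xi_i\Big|\le e_j.\tag{13}$$

Writing a maximum as an average plus half an absolute difference gives $V(s_j)-\frac12\bar P_jV=1+\frac12(|D_j|-e_j)$.

The action gap at a probe $c$ is $r(c,1)-r(c,0)+X$, where

$$X=\frac1{16}\Big[\frac1T\sum_j\Big(V(s_j)-\tfrac12\bar P_jV\Big)-\tfrac12V(o')\Big]\le\frac18+\frac1{32T}\sum_j(|D_j|-e_j).\tag{14}$$

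We always have $|X|\le1/4$. Equality holds in (14) when $r(o',\cdot)=-1$.

**Integrating out the probes.** No transition enters a probe, so its rewards affect only its own likelihood. Integrating them over $[-1,1]^2$ gives a constant multiple of

$$\psi_c(X)=\mathbb E\big[(2-|Y_c-X|)_+\big],$$

where $Y_c$ is the logit of a $\mathrm{Beta}(n(c,1),n(c,0))$ variable. As a convolution of log-concave functions, $\psi_c$ is log-concave. Its derivative is

$$\psi_c'(X)=\mathbb P(X<Y_c<X+2)-\mathbb P(X-2<Y_c<X).$$

Since $T/m\to0$, we have $Y_c\to\log2$ in probability, uniformly in $c$. Thus $\psi_c(X)\to2-\log2+X$ and $\psi_c'(X)\to1$, uniformly for $|X|\le1/4$. For large $T$, the function $U=\sum_c\log\psi_c$ is therefore concave and continuously differentiable on this interval, with $k/2\le U'\le k$.

By (12), the log-density of the core rewards is, up to a constant,

$$\Phi(r)=U(X)-\sum_{s\in\rm core}\varphi(D_s)+\sum_{s\in\rm core}b_sD_s,$$

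where $\varphi(D)=m\log\cosh(D/2)$ and $|b_s|\le\sqrt{mT}$. Moreover, $\varphi''\ge m/60$ on $[-4,4]$.

**The preferred gap.** By the intermediate value theorem, some $t\in(0,1/3)$ satisfies

$$\lambda:=\frac{U'(1/8+t/32)}{32T}=\varphi'(t).$$

Since $mt/5\le\varphi'(t)\le mt/4$, we have $\lambda\ge mt/5$ and $t\ge k/(16Tm)$. Hence $u:=t\sqrt m\ge T^2/36$.

Let $\Phi^*=U(1/8+t/32)-T\varphi(t)$. Apply the tangent bound for $U$ at $1/8+t/32$, then (14), and then strong convexity of $\varphi$. This gives

$$U(X)-\sum_{s\in\rm core}\varphi(D_s)\le\Phi^*-\sum_j\Big[\lambda e_j+\frac m{120}(|D_j|-t)^2\Big]-\sum_{s\text{ absorbing}}\frac m{120}D_s^2.$$

We bound the terms $b_sD_s$ using $\sqrt{mT}\,v\le mv^2/240+60T$. Take $v=\big||D_j|-t\big|$ at test states and $v=|D_s|$ at absorbing states. The result is

$$\Phi(r)\le\Phi^*-\sum_j\Big[\lambda e_j+\frac m{240}(|D_j|-t)^2\Big]+T^{3/2}u+180T^2.\tag{15}$$

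**Decoding.** Suppose $\sigma\in\{\pm1\}^p$ is a proper coloring. Define core rewards $r^*$, equal for both actions, by

$$r^*(s_j,\cdot)=1,\qquad r^*(o',\cdot)=-1,\qquad r^*(o,\cdot)=0,\qquad r^*(v_i,\cdot)=3t\sigma_i.$$

These rewards lie in $[-1,1]$. They give $\xi_i=t\sigma_i$, $e_j=0$, and $|D_j|=t$ for every $j$. Thus $\Phi(r^*)\ge\Phi^*-T^{3/2}u$.

Given any $r$, color vertex $i$ according to whether $\xi_i>0$. This is determined by the ranking of the rewards, because $V(s)=2\max_ar(s,a)$ at an absorbing state.

If this coloring is improper, then some $j$ satisfies $\big||\sum_{i\in C_j}\xi_i|-t\big|\ge t/2$. Otherwise every $|\xi_i|$ would exceed $t/2$, and a monochromatic triple would have absolute sum both above and below $3t/2$. By (13), this $j$ has $e_j\ge t/4$ or $\big||D_j|-t\big|\ge t/4$. Its bracket in (15) is then at least $u^2/3840$. For large $T$, it follows that $\Phi(r)\le\Phi(r^*)-u^2/4000$.

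Finally, $\Phi$ is $L$-Lipschitz with $L=O(mT)$, in at most $6T$ variables. On a cube of side $1/L$ that contains $r^*$ and lies in the prior's support, $\Phi\ge\Phi(r^*)-1$. The posterior probability of an improper coloring is therefore at most

$$e\,(2L)^{6T}e^{-u^2/4000}=o(1),$$

because $\log L=O(\log T)$ and $u^2=\Omega(T^4)$. ∎

#### Part (b): state-only rewards

We reduce from 3SAT with $p$ variables and $q$ clauses. Put $k=(p+q)^2$ and $T=3kq$.

**Construction.** Create absorbing states $o,v_1,\ldots,v_p$. For each clause, create $k$ copies of a gadget with three *switches* $s_l$ and three *comparators* $c_l$. They are indexed by the literal positions $l\in\mathbb Z_3$.

If literal $l$ is variable $i$, set $(t_l,f_l)=(v_i,o)$. If it is the negation of variable $i$, set $(t_l,f_l)=(o,v_i)$. The transitions are as follows.

- At $s_l$, action $0$ leads to $o$ or $t_l$, each with probability $1/2$. Action $1$ leads to $s_{l+1}$ or $f_l$, each with probability $1/2$.
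- At $c_l$, action $0$ leads to $o$, and action $1$ leads to $s_l$.

There are $S=p+1+2T$ states. Put $m=S^c$, $m'=(mT)^3$, and $h=1/(mT)$. Query each comparator $m'$ times and every other state $m$ times. The true reward is zero, so the observed actions are independent fair bits.

**The posterior.** Comparator rewards affect no action gap and can be integrated out. For the remaining states, use the coordinates

$$V(o),\qquad\xi_i=V(v_i)-V(o),\qquad w_l=V(s_l)-V(o).$$

Write $\zeta_l=V(t_l)-V(f_l)=\pm\xi_i$. The action gap is $w_l/2$ at $c_l$, and $(w_{l+1}-\zeta_l)/4$ at $s_l$. It is zero at the absorbing states.

As in Lemma 1, the map $V\mapsto V-\beta\max_aP_aV$ from values to rewards is a bijection. Its Jacobian is almost everywhere $I-\beta P^{\rm greedy}$. This matrix is block triangular. A gadget contains a cycle exactly when all three switches prefer action $1$, and that cycle has weight $(\beta/2)^3=1/64$. The determinant is therefore a constant multiple of

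$$\Delta(\xi,w)=\prod_{\rm gadgets}\Big(1-\frac1{64}\mathbf 1\{w_{l+1}>\zeta_l\text{ for all }l\in\mathbb Z_3\}\Big).$$

Let $\theta_l$ be the likelihood at $c_l$, normalized to a probability density in $w_l\in[-4,4]$. Let $L(\xi,w)$ be the product of the switch likelihoods, normalized as in (12). The posterior density is proportional to

$$\mathbf 1\{\|r\|\le1\}\,\Delta(\xi,w)\,L(\xi,w)\prod_l\theta_l(w_l).\tag{16}$$

**Concentration of the comparators.** Let $\bar{\mathbb P}$ be the law obtained by drawing the comparator data and then drawing each $w_l\sim\theta_l$. Under $\bar{\mathbb P}$, the $w_l$ are independent, symmetric and atomless.

By Hoeffding's inequality, $|n(c_l,1)/m'-1/2|\le h/64$ except with probability $2e^{-m'h^2/2048}$. Suppose this bound holds. Since $\log\cosh(w/4)\ge w^2/40$ for $|w|\le4$, the comparator's log-likelihood (12) is at most $-m'h^2/60$ when $h\le|w_l|\le4$. It is at least $-1$ when $|w_l|\le1/m'$. As $m'h^2=mT$, for large $T$ we obtain

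$$\bar{\mathbb P}(|w_l|\ge h)\le2e^{-mT/2048}+4e\,m'e^{-mT/60}\le\frac{e^{-2m}}{2T}.\tag{17}$$

In particular, $\bar{\mathbb E}\,e^{m|w_l|/2}\le e^{1/(2T)}+1/(2T)\le e^{1/T}$.

**Lower bound on the total mass.** Let $\sigma\in\{\pm1\}^p$ be a satisfying assignment. Consider the region

$$|V(o)|\le1/2,\qquad\sigma_i\xi_i\in[h,2h]\ \text{ for all }i,\qquad|w_l|<h\ \text{ for all }l.$$

All rewards in this region lie in $[-1,1]$. Every gadget has a true literal, for which $\zeta_l\ge h>w_{l+1}$, so $\Delta=1$. Also $L\ge e^{-mTh}=e^{-1}$.

By (17) and Markov's inequality, $\sum_l\theta_l(|w_l|\ge h)\le1/2$ with probability $1-o(1)$ over the data. On this event, the total mass of (16) is at least $h^p/(2e)$.

**Upper bound on the mass of wrong assignments.** Declare variable $i$ true when $\xi_i>0$, or equivalently when $r(v_i)>r(o)$. If this assignment violates a clause, then $\zeta_l\le0$ for all three of its literals. Under $\bar{\mathbb P}$, each of the $k$ copies of that clause then contains a cycle independently with probability at least $1/8$. Hence $\bar{\mathbb E}\Delta\le e^{-k/512}$.

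The Lipschitz bound for (12) gives $L(\xi,w)\le L(\xi,0)\,e^{m\sum_l|w_l|/4}$. The function $L(\xi,0)$ factors over the variables. After flipping the observations at negated literals, each factor is a Bernoulli likelihood ratio on at most $mT$ fair bits. The argument of Lemma 4 and independence give

$$\mathbb E\sup_\xi L(\xi,0)\le(mT+1)^p.$$

The switch data are independent of the comparator data. For every $\xi$ that violates a clause, Cauchy–Schwarz and $\Delta^2\le\Delta$ give

$$\bar{\mathbb E}\big[\Delta\,e^{m\sum_l|w_l|/4}\big]\le e^{1/2-k/1024}.$$

The values at the absorbing states range over a set of volume $4^{p+1}$. The expected mass that (16) places on unsatisfying assignments is thus at most

$$4^{p+1}(mT+1)^pe^{1/2-k/1024}=o(h^p),$$

because $p\log(mT)=o(k)$. By Markov's inequality and the lower bound on the total mass, their posterior probability tends to zero in probability. ∎

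### A.7 Proof of Theorem 8

For a soft-optimal expert, $\log\pi_s(a)=Q_r(s,a)-V_r(s)$. The Bellman equation gives

$$\sum_{s,a}n(s,a)\log\pi_s(a)=\langle n,r\rangle-\sum_sc(s)V_r(s),\qquad c(s)=n(s)-\beta\sum_{t=1}^NP(s\mid s_t,a_t).$$

Each $V_r(s)$ is convex in $r$, because it is a limit of value iterates and log-sum-exp is convex and monotone. It suffices to show that $c\ge0$.

Extend the trajectory by one state $s_{N+1}$. Fix $s$, and put $p_t=P(s\mid s_t,a_t)$ and $\lambda=1-\beta$. By successive conditioning,

$$\mathbb E\exp\Big((1-e^{-\lambda})\sum_{t=1}^Np_t-\lambda\sum_{t=1}^N\mathbf 1\{s_{t+1}=s\}\Big)\le1.$$

We have $1-e^{-\lambda}\ge\lambda(1+\beta)/2$, and the second sum is at most $n(s)+1$. Markov's inequality and a union bound show that, with probability at least $1-\eta$, every state satisfies

$$\beta\sum_tp_t\le\frac{2\beta}{1+\beta}\big(n(s)+1+H\log(S/\eta)\big).$$

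The right side is at most $n(s)$ whenever $n(s)\ge2H^2\log(eS/\eta)$. ∎
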